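# Feedback Breaks BIC: The Minimal Penalty for Counting the States of a POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of hidden states in a sequence model is commonly chosen by the Bayesian information criterion (BIC), which charges a $k$-state model a penalty of order $k^2\log n$. Classical consistency proofs need the heavier charge $k^3\log n$. We determine which is right when the data come from a partially observable Markov decision process (POMDP) run by an adaptive policy. With $A\ge2$ actions and $Y\ge2$ observations, the smallest penalty that is consistent for all exploring policies is $\frac{AY-1}{6}k^3\log n$, up to a factor $1+O(1/k)$. In particular BIC is inconsistent, even if order $n^{0.99}$ of the first $n$ steps are spent on uniform exploration.

## 1 Introduction

An agent that cannot observe the state of its environment will often fit a latent-state model to its own history. It must then decide how many states to use, and the usual tool is penalized maximum likelihood. For hidden Markov models, the penalties that coding arguments prove consistent are about $k$ times larger than BIC [6–9]. Whether BIC suffices, and how small the penalty can be, are old questions in order estimation [4, 5]. For an agent there is a further difficulty, because its actions depend on the data being fitted.

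We answer both questions for controlled systems:

- **(a)** It suffices to charge each additional state the BIC price of the *entire* model.
- **(b)** This charge is necessary, including its leading constant. Hence no constant multiple of BIC is consistent.
- **(c)** Penalties of order $o(\log n)$ fail even if the policy acts uniformly at random with probability $0.99$ at every step.

To our knowledge, (b) is the first lower bound that matches the cubic penalties in any hidden-state model. Our lower bounds use feedback and say nothing about the uncontrolled case $A=1$.

The reason for (b) is that one spare state can serve as an analogue register. A policy can load it so as to cancel, on average over a Bayesian posterior, the effect of nearly all the other parameters. A mixture of $(r+1)$-state models then imitates the true $r$-state system, while its posterior concentrates in order $r^2$ directions. Each direction yields almost $\frac12\log n$ of spurious log-likelihood. Models with $r$ states have no room for the register and gain only $O(\log\log n)$.

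**Notation and setup.** Actions lie in $\{0,\dots,A-1\}$ and observations in $\{0,\dots,Y-1\}$, with $A,Y\ge2$. Put $\kappa=AY-1$. A *letter* is a pair $x=(a,y)$.

A $k$-state model $\theta\in\Theta_k$ consists of nonnegative $k\times k$ matrices $M_x$ such that $\sum_yM_{(a,y)}$ is stochastic for each $a$. The entry $M_{(a,y)}(s,s')$ is the probability of observing $y$ and moving to $s'$ when action $a$ is taken in state $s$. For a word $w=x_1\cdots x_n$ and an initial distribution $\nu$, let
$$M_w=M_{x_1}\cdots M_{x_n},\qquad P_{\nu,\theta}(w)=\nu M_w\mathbf 1 .$$
We write $P_{s,\theta}$ when $\nu$ is the point mass $e_s$. The *belief* after $w$ is $\nu M_w$, normalized to sum to one. A model is *factored* if the observation and the next state are independent given the state and action.

The data $x_{1:n}$ form one trajectory of a true system $P^\star=P_{\nu^\star,\theta^\star}$. A *policy* draws each action from a distribution that may depend on all previous letters. Its probabilities cancel from likelihood ratios. The *overfit* of order $k$ is
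$$\Lambda_k(n)=\max_{\nu,\ \theta\in\Theta_k}\log\frac{P_{\nu,\theta}(x_{1:n})}{P^\star(x_{1:n})}.$$
A *penalty* is a function $\operatorname{pen}(n,k)\ge0$ that tends to infinity with $k$. The estimate $\hat k_n$ is the smallest maximizer of $\Lambda_k(n)-\operatorname{pen}(n,k)$ over all $k\ge1$. It does not depend on $P^\star$.

A model is *irreducible* if $\sum_xM_x$ is. An irreducible $r$-state model has *order* $r$ if no smaller irreducible model has the same stationary letter process under uniformly random actions. Constants $c,C$ and those in $O(\cdot)$ never depend on $n$ or on the model being fitted. In almost sure statements they may depend on the sample path.

## 2 Minimal Penalties and Existing Criteria

The class $\Theta_k$ has $D_k=Ak(kY-1)$ free parameters. Three kinds of penalty are standard.

- *Hannan–Quinn* [2]: a constant times $D_k\log\log n$.
- *BIC* [1]: $\frac12D_k\log n$.
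- *Cumulative coding penalties* [8, 9]: roughly $\frac12(D_1+\dots+D_k)\log n$.

States that are never visited cannot be counted, so some exploration is required. A *schedule* is a fixed set of times at which the action is drawn uniformly, independently of the past. Let $E(n)$ be the number of scheduled times up to $n$. Let $B_L(n)$ be the largest number of disjoint runs of $L$ consecutive scheduled times up to $n$.

**Definition 1.** A policy is *exploring* if it follows a schedule with $B_L(n)/\log n\to\infty$ for every $L$. A penalty is *consistent* if $\hat k_n=r$ eventually almost surely, for every $r$, every system of order $r$ and every exploring policy.

A schedule has *exponent* $\gamma\in(0,1)$ if $E(n)=O(n^\gamma)$ and $B_L(n)\ge n^{\gamma-o(1)}$ for every $L$. An example is a run of length $j$ starting at time $\lceil j^{2/\gamma}\rceil$ for each $j$.

**Limitations of results on light penalties.** BIC is consistent for the order of a Markov chain [3]. Penalties of order $\log\log n$ work for Markov chains with a logarithmic cutoff on the order [4] and for i.i.d. mixtures [5]. For nested hidden Markov families, BIC is consistent under regularity conditions [10, 11]. These results do not treat data collected by an adaptive policy.

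**Limitations of coding arguments.** These arguments bound $\Lambda_k$ by about $\frac12D_k\log n$ and bound $\Lambda_r$ below by zero. That looks wasteful. If $r+1$ states can overfit by $cr^2\log n$, one expects $r$ states to do almost as well. We show that this expectation is false under feedback.

### 2.1 Sufficient and Necessary Penalties

**Theorem 1.**

(a) For every true system, policy and $k$, almost surely
$$\Lambda_k(n)\le\tfrac12(\kappa k^2-1)\log n+O(\log\log n).$$

(b) The penalty $\operatorname{pen}(n,k)=\frac\kappa2(1^2+2^2+\dots+k^2)\log n$ is consistent.

The proof, in Appendix A.1, follows the outline of [8, 9] but counts distinct laws instead of parameters. This lowers the leading coefficient from $AY$ to $AY-1$, which cannot be improved.

**Theorem 2.** Every consistent penalty satisfies, for all $r\ge6$,
$$\liminf_{n\to\infty}\frac{\operatorname{pen}(n,r+1)-\operatorname{pen}(n,r)}{\log n}\ \ge\ \frac\kappa2(r-4)(r-5).$$
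This holds even if only convergence in probability is required and the order is known to be $r$ or $r+1$.

Summing over $r$ shows that the minimal coefficient of $\log n$ is $\frac\kappa6k^3\,(1+O(1/k))$. The increments of BIC are only linear in $r$, so BIC is inconsistent.

The policies behind Theorem 2 explore during a vanishing fraction of the time. A constant fraction does not rescue the Hannan–Quinn criterion.

**Theorem 3.** Let the true observations be independent and uniform, and let $\varepsilon\in(0,1)$. There are a policy that acts uniformly with probability $1-\varepsilon$ at every step, and a deterministic sequence of times $n\to\infty$, along which almost surely
$$\Lambda_2(n)-\Lambda_1(n)\ge\tfrac18\log n-O(\log\log n).$$

## 3 The Nulling Policy

We now describe the system and policy that prove Theorem 2. Let $\sigma(0)=1$, $\sigma(1)=-1$, and $\sigma(y)=0$ otherwise. An observation has *bias* $\lambda$ if it equals $y$ with probability $(1+\lambda\sigma(y))/Y$. Fix $r\ge6$ and set
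$$m=r-3,\qquad\rho=1-\frac1{40m},\qquad b=\frac{1-\rho}2 .$$
We name two letters, $\alpha=(0,0)$ and $\beta=(1,0)$.

**The lock.** The true system is factored. Its $r$ states are $+$, $-$ and the counters $1,\dots,m+1$. It starts at $m+1$.

- Under action $0$ the observation is uniform. States $\pm$ move to counter $1$, and counter $i$ moves to $\min(i+1,m+1)$.
- Under a nonzero action the observation has bias $\pm b$ in state $\pm$ and is uniform elsewhere. Counter $m$ moves to $+$. Every other state moves to $+$ or $-$ with equal probability.

Given the past, the observation therefore has bias $b$ if the last $r$ actions, including the current one, are a nonzero action, $m$ zeros, and two nonzero actions. Otherwise it is uniform. Once $r$ actions have been taken, this description holds for any initial distribution.

**The alternatives.** Consider the index set
$$\mathcal I=\{(x,i,j):x\ne\alpha,\ 1\le i,j\le m-1,\ j\ne i+1\},$$
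which has $d=\kappa\big((r-4)(r-5)+1\big)$ elements. For $\phi\in[0.2,0.3]^{\mathcal I}$ and small $\delta>0$, the model $\theta_\phi\in\Theta_{r+1}$ adds a state $\diamond$ with uniform observations. It starts at $m+1$, and the old states keep their observation laws. After the letter $x=(a,y)$ it moves as follows.

- From an old state $s$, it goes to $\diamond$ with probability $\delta\,\mathbb I\{a\ne0\}$. It jumps to counter $j$ with probability $\delta\phi(x,s,j)$ for each $j$ with $(x,s,j)\in\mathcal I$. With the remaining probability it moves as the lock does.
- From $\diamond$, it stays with probability $\rho+\delta\,\mathbb I\{a\ne0\}$. Otherwise it goes to $-$ if $a\ne0$, and to $m+1$ if $a=0$.

If the belief puts mass $z$ on $\diamond$, we call $\xi=(1-\rho)z/\delta$ the *register*. The *address* of $(x,i,j)$ is the word $\alpha^{m+1}\beta\,\alpha^i\,x\,\alpha^{m-j}$, of length at most $4m$.

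Suppose the register holds $\xi_0$, the address occurs, and action $1$ is then played twice. Lemma B.2 shows that the last observation has bias
$$b\delta\,\big[f(\xi_0)\,\phi(x,i,j)-g(\xi_0)\big]\tag{1}$$
under $\theta_\phi$, where $f$ and $g$ are known affine functions. Under the lock its bias is zero.

> **Algorithm 1 (Nulling policy).** The inputs are a schedule of exponent $\gamma$ and times $n_0=0$, $n_{\ell+1}\ge2^{n_\ell}$.
>
> Epoch $\ell$ consists of steps $n_{\ell-1}+1,\dots,n_\ell$. Put $n=n_\ell$ and $\delta=n^{-\gamma/2}/\log n$. Divide the epoch into slots of $2\lceil\log^2n\rceil+4m+2$ steps, and assign the elements of $\mathcal I$ to the slots cyclically. In a slot with index $(x,i,j)$:
>
> 1. *Estimate.* Compute the posterior mean $\bar\phi$ of $\phi(x,i,j)$ given the whole history, under the uniform prior on $\phi$. Find $\xi_0\in[0,\frac12]$ with $f(\xi_0)\bar\phi=g(\xi_0)$.
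> 2. *Load.* Play $\lceil\log^2n\rceil$ action pairs, each $00$ or $01$, that bring the register within $1/n$ of $\xi_0$.
> 3. *Address.* Play the actions of the address.
> 4. *Read.* If the letters produced in step 3 spell the address, play action $1$ twice. The second of these steps is a *reading*.
>
> At a scheduled time, play uniformly and abandon the current slot. At all remaining steps play $0$.

The algorithm is well defined for large $\ell$, by Lemma B.2. In earlier epochs it plays $0$ at unscheduled times.

Choosing each input so that the current estimate predicts no response is a known device in adaptive linear regression. It underlies the example of Lai and Wei [12] and the lower bounds in [13, 14]. Two things are new here.

- The regression uses real-valued inputs. We synthesize them from two actions and a single hidden state.
- That one state switches on all $d$ directions together, so the whole gain appears between orders $r$ and $r+1$.

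## 4 Overfit Analysis

**Theorem 4.** The lock has order $r$. Under Algorithm 1, almost surely $\Lambda_r(n)=O(\log\log n)$, while along $n=n_\ell$,
$$\Lambda_{r+1}(n)\ge\frac{1-\gamma}2\,d\log n-O(\log\log n).$$
If only factored models are fitted, the same holds with $A-1$ in place of $\kappa$ in the formula for $d$.

### 4.1 Overfitting by Imitation

Let $Q$ be the law of the data when $\phi$ is drawn from the prior and the policy runs on $\theta_\phi$. By step 1 of the algorithm, the posterior average of (1) vanishes, which makes $Q$ close to the true law.

Under $Q$, however, the readings reveal $\phi$ to accuracy about $1/(\delta\sqrt n)$. A likelihood ratio that averages to about one over the prior, and is concentrated on so small a cube, must reach about $(\delta\sqrt n)^d$ somewhere. This volume argument is in the spirit of Rissanen's lower bound [15]. Lemma C.4 makes it precise.

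### 4.2 Proof Sketch

It remains to explain why $r$ states cannot do the same. The lock has a nonsingular $r\times r$ Hankel matrix of word probabilities. Exploration forces any competitive $r$-state model to reproduce the probabilities of short words up to an error $n^{-c}$. As in realization theory and spectral learning [17, 18], this determines its matrices approximately, up to a well-conditioned change of basis.

The model therefore inherits the lock's finite memory. Its predictions depend, up to relative error $1/n$, on a window of bounded length. Windows are observed, so their counts obey an iterated-logarithm bound under every policy [16]. The full proof is in Appendix B.

### 4.3 Discussion of the Bound

Take $A=Y=2$, $\gamma=\frac12$ and $r=13$. The fourteenth state gains more than $54\log n$ at all late times $n_\ell$, and BIC charges $53\log n$ for it. For any fixed $\gamma<1$, the ratio of gain to charge grows linearly in $r$, in both the general and the factored class.

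The true system is benign: it has full Hankel rank, finite memory and observation probabilities bounded away from zero. The policy is a worst case, designed for this system. We do not claim that a standard reinforcement learning algorithm produces the same effect.

## 5 Conclusion

For adaptively collected data, the cumulative penalties of coding theory have the right order, and they have the right leading constant once laws are counted instead of parameters. BIC is too light by a factor proportional to the number of states.

Two questions remain. We do not know whether BIC is consistent when every action has probability bounded below at every step, since Theorem 3 shows only that order $\log n$ is needed there. We have also not determined the sharp constant for factored models.

## References

1. G. Schwarz. Estimating the dimension of a model. *Ann. Statist.*, 1978.
2. E. J. Hannan and B. G. Quinn. The determination of the order of an autoregression. *J. Roy. Statist. Soc. B*, 1979.
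3. I. Csiszár and P. C. Shields. The consistency of the BIC Markov order estimator. *Ann. Statist.*, 2000.
4. R. van Handel. On the minimal penalty for Markov order estimation. arXiv:0908.3666.
5. E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. arXiv:1002.1280.
6. L. Finesso. *Consistent Estimation of the Order for Markov and Hidden Markov Chains*. PhD thesis, University of Maryland, 1990.
7. J. C. Kieffer. Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Trans. Inform. Theory*, 1993.
8. C.-C. Liu and P. Narayan. Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. Inform. Theory*, 1994.
9. E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory*, 2003.
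10. S. Yonekura, A. Beskos and S. S. Singh. Asymptotic analysis of model selection criteria for general hidden Markov models. arXiv:1811.11834.
11. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
12. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
13. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
14. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
15. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 1984.
16. C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NIPS*, 2017.
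17. J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *J. Comput. System Sci.*, 1971.
18. D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 2012.
19. L. E. Baum, T. Petrie, G. Soules and N. Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.*, 1970.
20. J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
21. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
22. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

---

# Appendices

Under any policy, the likelihood ratio of a fixed model against the truth is a nonnegative supermartingale starting at one. We use this throughout.

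## A Penalty Proofs

### A.1 Proof of Theorem 1

We need three published facts.

- **(F1)** A function $w\mapsto\nu M_wv$ given by real $k\times k$ matrices has a *minimal* representation of size $j\le k$, meaning that the rows $\nu M_w$ and the columns $M_wv$ both span $\mathbb R^j$. Two such functions of size at most $k$ coincide if they agree on words of length at most $2k$ [20].
- **(F2)** A semialgebraic surjection has a semialgebraic right inverse. If every nonempty fibre of a semialgebraic map on $X$ has dimension at least $e\ge0$, its image has dimension at most $\dim X-e$ [21].
- **(F3)** A bounded semialgebraic set of dimension $e$ can be covered by $O(\eta^{-e})$ cubes of side $\eta\le1$ [22].

**Dimension of the set of laws.** By (F1), we may identify $P_{\nu,\theta}$ with its values on words of length at most $2k$. Take a minimal representation of it, of size $j\le k$, in a basis where $v=\mathbf 1$. Then $\nu\mathbf 1=1$. Also $\sum_yM_{(a,y)}\mathbf 1=\mathbf 1$, because both sides have the same product with every row $\nu M_w$.

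These constraints define an affine space of dimension $j-1+AYj^2-Aj$. The invertible matrices $S$ with $S\mathbf 1=\mathbf 1$ form a group of dimension $j^2-j$. It acts by $(\nu,M_x)\mapsto(\nu S,S^{-1}M_xS)$ and preserves the law and the constraints. The action on minimal representations is free, since a stabilizing $S$ fixes every $\nu M_w$.

By (F2), the set of $k$-state laws has dimension at most
$$\max_{j\le k}\big[\kappa j^2-(A-2)j-1\big]\le\kappa k^2-1 .$$
Again by (F2), there is a semialgebraic set $\Sigma$ of pairs $(\nu,\theta)$, with $\nu$ a distribution and $\theta\in\Theta_k$, that has at most this dimension and represents every $k$-state law.

**A net.** Let $n\ge kY$. Cover the image of $\Sigma$ under $(\nu,\theta)\mapsto(\sqrt{\theta_e})_e$ by cubes of side $n^{-1/2}$, where $e$ ranges over all matrix entries. From each cube that meets the image, pick a model $\theta^\circ$ and put $\theta'_e=(1-kY/n)\theta_e^\circ+1/n$.

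By (F3) this gives a set $\mathcal N_n\subset\Theta_k$ of size $O(n^{(\kappa k^2-1)/2})$. For each $(\nu,\theta)\in\Sigma$, some $\theta'\in\mathcal N_n$ has $|\sqrt{\theta_e}-\sqrt{\theta'_e}|\le C/\sqrt n$ for all $e$. As $\theta'_e\ge1/n$,
$$(\theta_e-\theta'_e)^2/\theta'_e\le C/n .\tag{2}$$

**Rounding a maximizer.** Fix $t\le n$. Some $(\nu,\theta)\in\Sigma$ maximizes the likelihood of $x_{1:t}$ over all $k$-state pairs. Let $N_e$ be the posterior expected number of uses of entry $e$ under this pair. Jensen's inequality over hidden paths gives the standard bound [19]
$$\log\frac{P_{\nu,\tilde\theta}(x_{1:t})}{P_{\nu,\theta}(x_{1:t})}\ge\sum_{e:\,N_e>0}N_e\log\frac{\tilde\theta_e}{\theta_e}\qquad(\tilde\theta\in\Theta_k).$$

The entries belonging to one state and action form a probability vector $\theta_{s,a}$. Let $N_{s,a}$ be their total count. Taking $\tilde\theta$ to be the normalized counts and using maximality shows that $\theta_e=N_e/N_{s,a}$ whenever $N_{s,a}>0$.

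For $\tilde\theta=\theta'$ the right side is therefore $-\sum_{s,a}N_{s,a}\operatorname{KL}(\theta_{s,a}\|\theta'_{s,a})$. This is at least $-C$, by (2), $\operatorname{KL}\le\chi^2$ and $\sum N_{s,a}\le n$. Thus for all $t\le n$,
$$e^{\Lambda_k(t)}\le C\sum_{\theta'\in\mathcal N_n}\sum_s\frac{P_{s,\theta'}(x_{1:t})}{P^\star(x_{1:t})}.$$
By the maximal inequality for nonnegative supermartingales, the double sum ever exceeds $k|\mathcal N_n|\log^2n$ with probability at most $1/\log^2n$. Borel–Cantelli along powers of two proves (a).

**No overestimation.** Let the true order be $r$, so $\Lambda_r\ge0$. For each fixed $k>r$, the penalty difference is at least $\frac\kappa2k^2\log n$, which eventually exceeds $\Lambda_k(n)$ by (a). For all $k$ above some constant, the difference is at least $ck^3\log n$ and exceeds the bound of Lemma C.1(b). Hence eventually $\hat k_n\le r$.

**No underestimation.** Fix $k<r$. Let $Z_L$ be the set of triples $(\theta,\nu,\nu')$ with $\theta\in\Theta_k$ such that $P_{\nu,\theta}$ and $P_{\nu',\theta^\star}$ agree on words of length $L$. These sets are compact and decreasing.

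Their intersection is empty. Indeed, under uniform actions, word frequencies under $\theta^\star$ converge almost surely to its stationary law. Under $\theta$ they converge to the stationary law of one of its closed irreducible classes, which is different because the order is $r$.

So some $Z_L$ is empty. By compactness, the function $h_L$ of Lemma C.2 is bounded below on $\Theta_k$ by a positive constant. Since $B_L(n)/\log n\to\infty$, Lemmas C.1(a) and C.2 give $\Lambda_k(n)/\log n\to-\infty$. This proves (b). ∎

### A.2 Proof of Theorem 2

Suppose the inequality fails for some $r$. Choose times $n_{\ell+1}\ge2^{n_\ell}$ along which the ratio tends to its lower limit, and choose $\gamma>0$ with $(1-\gamma)d/2$ above that limit. Algorithm 1 is exploring. By Theorem 4, almost surely order $r+1$ scores higher than order $r$ at all late times $n_\ell$. Hence $\mathbb P(\hat k_{n_\ell}=r)\to0$. ∎

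### A.3 Proof of Theorem 3

Use epochs as in Algorithm 1. In the epoch ending at $n=n_\ell$, put $\tau=n^{1/4}$ and $\mu=n^{-3/8}/\log n$. Let $\chi(a)=\mathbb I\{a=1\}-\mathbb I\{a=0\}$.

**The alternatives.** For $\phi$ uniform on $[-\varepsilon/2,\varepsilon/2]$, consider the model with states $s=\pm1$, started uniformly, whose observation has bias $\mu(s-\phi)$. After each observation, with probability $1/\tau$, the state is redrawn from the distribution with mean $\chi(a)$.

Let $p_t$ be the mean of the belief before step $t$. Define $\bar p_1=0$ and
$$\bar p_{t+1}=\bar p_t+(\chi(a_t)-\bar p_t)/\tau .$$
Conditioning on one observation changes the mean of the belief by at most $2\mu$, so $|p_t-\bar p_t|\le2\mu\tau$. The bias at step $t$, given the past, is therefore
$$\mu(\bar p_t-\phi)+O(\mu^2\tau).\tag{3}$$

**The policy.** Let $\bar\phi_t$ be the posterior mean of $\phi$ before step $t$, and let $\Delta_t=\bar p_t-\bar\phi_t$. With probability $1-\varepsilon$ act uniformly. Otherwise play $0$ if $\Delta_t\ge0$ and $1$ if $\Delta_t<0$.

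**Imitation.** Each step multiplies the posterior density by $1+O(\mu)$, so $|\bar\phi_{t+1}-\bar\phi_t|=O(\mu)$. Within the epoch,
$$\Delta_t\,\mathbb E[\chi(a_t)-\bar p_t\mid\text{past}]=-\varepsilon|\Delta_t|-\Delta_t^2-\Delta_t\bar\phi_t\le-\Delta_t^2-\tfrac\varepsilon2|\Delta_t| .$$
Consequently, under the mixture law $Q$,
$$\mathbb E_Q[\Delta_{t+1}^2\mid\text{past}]\le(1-2/\tau)\Delta_t^2-(\varepsilon/\tau-C\mu)|\Delta_t|+C/\tau^2 .$$
The middle term can be dropped for large $n$, because $\mu\tau\to0$. Summing over the epoch, and using $|\Delta_t|\le2$ before it, gives
$$\sum_{t\le n}\mathbb E_Q\Delta_t^2\le C(n_{\ell-1}+\tau+n/\tau).$$
By (3), the sum in condition (i) of Lemma C.4 is $O(\mu^2n/\tau+n\mu^4\tau^2)=O(1/\log^2n)$.

**Estimation.** An observation of bias $\lambda$ has $\mathbb E\sigma(y)=2\lambda/Y$. By (3), the estimator
$$\hat\phi=\frac1n\sum_{t\le n}\Big(\bar p_t-\frac{Y\sigma(y_t)}{2\mu}\Big)$$
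equals $\phi+O(\mu\tau)$ plus an average of martingale differences, whose variance is $O(1/(n\mu^2))$. Chebyshev's inequality gives condition (ii) with $\eta=n^{-1/8}\log^2n$.

Lemma C.4 and $\sum_\ell1/\log n_\ell<\infty$ now give $\Lambda_2(n)\ge\frac18\log n-O(\log\log n)$ almost surely along $n_\ell$. Finally, $\Lambda_1(n)=O(\log\log n)$ by Lemma C.3 with $W=0$. ∎

## B Details of the Overfit Analysis

### B.1 Proof of Theorem 4

Lemma B.3 shows that the order is $r$, and Lemma B.4 bounds $\Lambda_r$. For the lower bound, fix a large $n=n_\ell$. We check the two conditions of Lemma C.4 for the family $\theta_\phi$.

**Imitation.** Call a step *silent* if its action or the preceding action is $0$. Each step up to $n$ is of one of three kinds.

- It is scheduled, or it precedes the epoch. There are $O(n^\gamma)$ such steps. At each, the biases of $\theta_\phi$ and the lock differ by $O(\delta)$, by Lemma B.1(b).
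- It is silent. All biases are zero, by Lemma B.1(a).
- It is a reading.

All earlier steps in the slot of a reading are silent, so the posterior of $\phi$ has not changed since step 1 of the slot. By Lemma B.2, the bias of the reading under $\theta_\phi$ is
$$b\delta f(\xi_0)\,\big(\phi(x,i,j)-\bar\phi\big)+O(\delta/n).\tag{4}$$
Its posterior average is $O(\delta/n)$, and the true bias is zero. The sum in condition (i) is thus $O(\delta^2n^\gamma)=O(1/\log^2n)$.

**Estimation.** Each index is assigned at least $cn/\log^2n$ slots that contain no scheduled time. Under any $\theta_\phi$, each of these produces a reading with conditional probability at least $Y^{-4m}$. By a Chernoff bound, every index has at least $N=\lceil c'n/\log^2n\rceil$ readings, except with probability $O(1/n)$.

Estimate $\phi(x,i,j)$ by averaging
$$\bar\phi+\frac{Y\sigma(y)}{2b\delta f(\xi_0)}$$
over its first $N$ readings. By (4), each term has conditional mean $\phi(x,i,j)+O(1/n)$ and is bounded by $O(1/\delta)$. Apply Chebyshev's inequality to the sum of the centred terms, counting missing readings as zero. This gives condition (ii) with
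$$\eta=\frac{\log^2n}{\delta\sqrt n}=n^{-(1-\gamma)/2}\log^3n .$$
Lemma C.4 and Borel–Cantelli give the stated bound on $\Lambda_{r+1}$.

**Factored models.** Remove the jumps under action $0$, and let the others depend on the letter only through its action. Then $\theta_\phi$ is factored and has $(A-1)\big((r-4)(r-5)+1\big)$ parameters. Address them with the letters $x=(a,0)$, $a\ne0$. The argument above is unchanged. The bound on $\Lambda_r$ also persists, since the maximum is over a smaller class that contains the lock. ∎

### B.2 The Register

**Lemma B.1.** For small $\delta$, uniformly in $\phi$ and in the history:

(a) At a silent step the observation is uniform under both the lock and $\theta_\phi$. The belief is simply moved by the transition rule for the resulting letter, and the register changes by
$$\xi\mapsto\rho\xi+(1-\rho)\mathbb I\{a\ne0\}.\tag{5}$$

(b) At every step $\xi=O(1)$, and the biases under $\theta_\phi$ and the lock differ by $O(\delta)$.

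*Proof.* (a) Under action $0$ all states emit uniformly. After action $0$ the belief has no mass on $\pm$, and all other states always emit uniformly. In either case, conditioning on the observation does not alter the belief. The transition sends the mass $z$ on $\diamond$ to
$$(\rho+\delta\,\mathbb I\{a\ne0\})z+\delta\,\mathbb I\{a\ne0\}(1-z)=\rho z+\delta\,\mathbb I\{a\ne0\},$$
which is (5).

(b) In general, conditioning multiplies $z$ by at most $1/(1-b)$, so the next value is at most $\rho z/(1-b)+\delta$. Since $\rho<1-b$, we have $z=O(\delta)$ at all times.

The belief $r-1$ steps ago is therefore within $O(\delta)$ of a distribution on the old states. The rows of $\theta_\phi$ at those states are within $O(\delta)$ of the lock's, and all observation probabilities are at least $1/(2Y)$. So the current prediction is within $O(\delta)$ of the lock's prediction started from that distribution. The latter depends only on the last $r$ actions, so it is the true prediction. For the first $r-1$ steps, argue in the same way from the common initial state. ∎

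**Lemma B.2.** For large $n$:

(a) For each $\xi_0\in[0,\frac12]$, some sequence of $\lceil\log^2n\rceil$ action pairs $00$ or $01$ brings the register within $1/n$ of $\xi_0$, for every $\phi$ and every previous history.

(b) Formula (1) holds, with affine functions $f,g$ that have bounded slopes and do not depend on $\phi$. On $[0,\frac12]$ they satisfy $f=1-O(\delta)$ and $|g(\xi_0)-\xi_0|\le0.1+O(\delta)$. The lock has bias zero at a reading.

(c) For each $\bar\phi\in[0.2,0.3]$, the equation $f(\xi_0)\bar\phi=g(\xi_0)$ has a solution in $[0,\frac12]$.

*Proof.* (a) All loading steps are silent. By (5), the two pairs act as $\xi\mapsto\rho^2\xi$ and $\xi\mapsto\rho^2\xi+1-\rho$. Since $\rho^2\ge\frac12$, their images of $J=[0,1/(1+\rho)]$ cover $J$.

So for every $K$, the point $\xi_0\in J$ is the image of a point of $J$ under some composition of $K$ of these maps. That composition contracts by $\rho^{2K}$, and the actual starting value is $O(1)$. Take $K=\lceil\log^2n\rceil$.

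(b) Since $i\ge1$ and $j\le m-1$, all steps of the address and the first action $1$ are silent. We follow the belief.

- After $\alpha^{m+1}$, all mass is on $m+1$ and $\diamond$.
- After $\beta$, let $z_1$ be the mass on $\diamond$. The rest is on $\pm$.
- After $\alpha^i$, counter $i$ has mass $1-z_1$. The rest is on $m+1$ and $\diamond$.
- After $x$, counter $j$ has mass $(1-z_1)\delta\phi(x,i,j)$. Mass that moves as in the lock does not land there, because $j\ne i+1$.
- The word $\alpha^{m-j}$ carries exactly this mass to counter $m$. Let $z_2$ now be the mass on $\diamond$.

Under the first action $1$, only counter $m$ and $\diamond$ feed $+$ and $-$ unequally. The mass on $+$ minus the mass on $-$ becomes
$$(1-\delta)(1-z_1)\delta\phi(x,i,j)-(1-\rho-\delta)z_2 .$$
The bias of the reading is $b$ times this. Hence (1) holds with
$$f=(1-\delta)(1-z_1),\qquad g=\Big(1-\frac\delta{1-\rho}\Big)\xi_2,\qquad\text{where }\xi_2=\frac{(1-\rho)z_2}\delta .$$

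By (5), $z_1$ and $\xi_2$ are affine in $\xi_0$ and free of $\phi$, and $z_1=O(\delta)$. Each step moves a register value in $[0,1]$ by at most $1-\rho$, so $|\xi_2-\xi_0|\le4m(1-\rho)=0.1$.

In the lock, the address ends at counter $m-j$ or at counter $\min(i+1+m-j,m+1)$. Neither is $m$, so the true bias is zero.

(c) By (b), $f\bar\phi-g$ is positive at $0$ and negative at $\frac12$. ∎

### B.3 Models Without a Spare State

Write $M^\star_x$ for the matrices of the lock. The word $\beta\alpha^m\beta\beta$ has length $r$. For $0\le i<r$, let $u_i$ be $\alpha^r$ followed by the first $i$ letters of this word. For $1\le j\le r$, let $v_j$ be its last $r-j$ letters.

**Lemma B.3.** The $r\times r$ matrix $H=[P_{\nu',\theta^\star}(u_iv_j)]$ does not depend on $\nu'$ and is nonsingular. The lock has order $r$. Moreover, $M^\star_w$ has rank one for every word $w$ of length $r$.

*Proof.* The prefix $\alpha^r$ sends every state to $m+1$, with uniform observations. Multiply row $i$ of $H$ by $Y^{|u_i|}$ and column $j$ by $Y^{|v_j|}$. The entry becomes $1$ for $i<j$, because the word after $\alpha^r$ is too short to open the lock. It becomes $1+b$ for $i=j$.

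In particular the last column consists of ones. Subtracting it from the other columns shows that the determinant is $\pm b^{r-1}$.

The lock is irreducible. For any $k$-state law, the matrix $[P_{\nu,\theta}(u_iv_j)]$ factors through $\mathbb R^k$. So the order is $r$.

If $w$ has a nonzero action before its last letter, the state after that action is $+$ or $-$. These two rows of every $M^\star_x$ are proportional, so $M^\star_w$ has rank one. Otherwise $w$ begins with $m+2$ zero actions, which send all states to $m+1$. ∎

**Lemma B.4.** On the lock, under any policy that follows a schedule of exponent $\gamma$, almost surely $\Lambda_r(n)=O(\log\log n)$.

*Proof.* Let $n$ be large. Choose a state $s_0$ and a grid model $\theta\in\mathcal G_{r,n}$ (Lemma C.1) with the highest likelihood. Its likelihood ratio is at least $\frac12e^{\Lambda_r(n)}\ge\frac12$. By Lemma C.2, $h:=h_{4r}(\theta)\le n^{-\gamma/3}$. So there are $\nu,\nu'$ with
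$$|P_{\nu,\theta}(w)-P_{\nu',\theta^\star}(w)|\le Ch\qquad\text{for all }|w|\le4r .$$

*The model forgets.* Let $U$ have rows $\nu M_{u_i}$ and let $V$ have columns $M_{v_j}\mathbf 1$. Both are **square**, with entries in $[0,1]$, and $UV=H+O(h)$. Hence $U^{-1}=V(UV)^{-1}$ and $V^{-1}=(UV)^{-1}U$ are bounded.

For $|w|=r$, the matrix $UM_wV$ is within $O(h)$ of the corresponding matrix for the lock, which has rank one. So every $2\times2$ minor of $M_w$ is $O(h)$. By the Cauchy–Binet formula, for words of length $W=qr$ all such minors are at most $(Ch)^q$ in absolute value. The constant $q$ is chosen below.

*Observed windows are not too unlikely.* Fix $t>W$. Let $w=x_{t-W:t-1}$, and let $\pi$ be the belief of $(s_0,\theta)$ before this window. Split the likelihood ratio of $x_{1:n}$ into the factors before, on and after $wx_t$.

The first and last factors are at most $n^{C_1}$ by Lemma C.1(c). The product of all three is at least $\frac12$, and each true observation probability is at least $1/(2Y)$. Therefore
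$$\pi M_w\mathbf 1\ge\pi M_{wx_t}\mathbf 1\ge\tfrac12(2Y)^{-W-1}n^{-2C_1}.\tag{6}$$

*Comparison with a window predictor.* For each word $w$ of length $W$, choose a state $s$ maximizing $e_sM_w\mathbf 1$ and set
$$R(y\mid w,a)=\frac{e_sM_wM_{(a,y)}\mathbf 1}{e_sM_w\mathbf 1}.$$
Let $p_t=\pi M_{wx_t}\mathbf 1/\pi M_w\mathbf 1$ be the probability that the model assigns to $y_t$. Then
$$\frac{R(y_t\mid w,a_t)}{p_t}-1=\frac{(e_sM_{wx_t}\mathbf 1)(\pi M_w\mathbf 1)-(e_sM_w\mathbf 1)(\pi M_{wx_t}\mathbf 1)}{(e_sM_w\mathbf 1)(\pi M_{wx_t}\mathbf 1)} .$$
The numerator is a bounded linear combination of $2\times2$ minors of $M_w$. By (6) and the choice of $s$, the quotient is $O(h^qn^{4C_1})$.

Since $C_1$ does not depend on $q$, we can fix $q$ so that this is at most $1/n$ for large $n$. Then
$$P_{s_0,\theta}(x_{1:n})\le4\prod_{t=W+1}^nR(y_t\mid x_{t-W:t-1},a_t).$$
The first $W$ true probabilities contribute $O(1)$ to the log-likelihood ratio. Lemma C.3 completes the proof. ∎

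## C General Likelihood Bounds

**Lemma C.1 (Grid).** There are sets $\mathcal G_{k,n}\subset\Theta_k$ of at most $(2nkY)^{AYk^2}$ models, all with positive entries, such that:

(a) For all $\nu$, $\theta\in\Theta_k$ and $|w|=n$, there are $s$ and $\theta'\in\mathcal G_{k,n}$ with $P_{\nu,\theta}(w)\le2P_{s,\theta'}(w)$.

(b) Almost surely, for all large $n$ and all $k$, $\Lambda_k(n)\le C_0k^2\log(nk)$, where $C_0$ depends only on $A$ and $Y$.

(c) For each $k$ there is a nonrandom $C_1$ such that almost surely, for all large $n$,
$$P_{s,\theta}(x_{t+1:t'})\le n^{C_1}P^\star(x_{1:t'})/P^\star(x_{1:t})$$
for all $s$, all $\theta\in\mathcal G_{k,n}$ and all $0\le t\le t'\le n$.

*Proof.* Take the models whose entries are positive multiples of $1/G$, where $G=2nkY$. To round a probability vector $\theta_{s,a}$, give entry $e$ the value $(1+\lfloor(G-kY)\theta_e\rfloor)/G$ and put the remaining mass on any one entry. Then $\theta'_e\ge(1-\frac1{2n})\theta_e$, which gives (a).

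Each likelihood ratio in question has expectation at most one. For (b), apply Markov's inequality to their sum over $s$ and $\mathcal G_{k,n}$, with failure probability $1/(nk)^2$. For (c), sum over $t$ and $t'$ as well. Borel–Cantelli finishes both parts. ∎

**Lemma C.2 (Exploration).** Let $h_L(\theta)\ge0$ be defined by
$$h_L(\theta)^2=\min_{\nu,\nu'}\ \frac1{2A^L}\sum_{|w|=L}\Big(\sqrt{P_{\nu,\theta}(w)}-\sqrt{P_{\nu',\theta^\star}(w)}\Big)^2 .$$
Fix $k$, $L$ and $K$. Almost surely, for all large $n$, every $\theta\in\mathcal G_{k,n}$ with $\max_sP_{s,\theta}(x_{1:n})\ge n^{-K}P^\star(x_{1:n})$ satisfies $h_L(\theta)^2B_L(n)\le C\log n$.

*Proof.* The square root of the likelihood ratio is a supermartingale. Over a run of $L$ scheduled steps, it is multiplied by a factor whose conditional mean is the Hellinger affinity between the two laws of that run. This affinity is at most $1-h_L(\theta)^2$, whatever the two beliefs are.

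So its expectation at time $n$ is at most $\exp(-h_L(\theta)^2B_L(n))$. Now apply Markov's inequality, a union bound over the polynomially many pairs $(s,\theta)$, and Borel–Cantelli. ∎

**Lemma C.3 (Observed contexts).** Fix $W\ge0$ and call $c_t=(x_{t-W:t-1},a_t)$ the context at time $t>W$. Suppose the true conditional law of $y_t$ is $R^\star(\cdot\mid c_t)$, with all probabilities at least $1/(2Y)$. Then under any policy, almost surely
$$\max_R\sum_{t=W+1}^n\log\frac{R(y_t\mid c_t)}{R^\star(y_t\mid c_t)}=O(\log\log n),$$
where $R$ ranges over all conditional distributions.

*Proof.* We use the following form of [16, Lemma F.3]. Let $\hat R_N$ be the empirical law of the first $N$ of a sequence of i.i.d. draws from a law $R_0$ on $Y$ points. With probability at least $1-\zeta$, simultaneously for all $N\ge1$,
$$N\|\hat R_N-R_0\|_1^2\le C\big(\log\log(N+2)+Y+\log(1/\zeta)\big).$$

As in [16], index the observations in each context by visit number, and extend the sequence by independent draws if the visits stop. The resulting sequence is i.i.d. under every policy.

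A context $c$ with $N\le n$ visits contributes at most
$$N\operatorname{KL}\big(\hat R_N\,\|\,R^\star(\cdot\mid c)\big)\le2YN\|\hat R_N-R^\star(\cdot\mid c)\|_1^2 .$$
Sum over the finitely many contexts and let $\zeta\to0$. ∎

**Lemma C.4 (Imitation).** Fix a policy and a time $n$. Let $\phi$ be uniform on a fixed cube in $\mathbb R^d$ and index $k$-state models with given initial distributions. Let $Q$ be the joint law of $\phi$ and the data they generate.

Suppose the conditional law of $y_t$, given $x_{1:t-1}$ and $a_t$, has bias $\bar\lambda_t$ under $Q$ and bias $\lambda^\star_t\in[-\frac12,\frac12]$ under the truth. Assume that

(i) $\sum_{t\le n}\mathbb E_Q(\bar\lambda_t-\lambda_t^\star)^2=O(1/\log^2n)$, and

(ii) some estimator $\hat\phi(x_{1:n})$ has $Q(\|\hat\phi-\phi\|_\infty>\eta)=O(1/\log n)$.

Then under the truth, with probability $1-O(1/\log n)$,
$$\Lambda_k(n)\ge d\log(1/\eta)-\log\log n .$$

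*Proof.* The policy is the same under both laws. By the chain rule and $\operatorname{KL}\le\chi^2$, the divergence of the data law under $Q$ from the true law is at most twice the sum in (i). By Pinsker's inequality, their total variation distance is $O(1/\log n)$.

Let $L_\phi$ be the likelihood ratio of model $\phi$, let $\Pi$ be the prior, and let $F$ be the event $\sup_\phi L_\phi\le\eta^{-d}/\log n$. Writing $\mathbb E$ for expectation under the truth,
$$Q\big(F,\ \|\hat\phi-\phi\|_\infty\le\eta\big)=\mathbb E\Big[\mathbb I_F\int_{\|\phi-\hat\phi\|_\infty\le\eta}L_\phi\,d\Pi\Big]\le\frac{\eta^{-d}}{\log n}\cdot O(\eta^d).$$
Together with (ii), this gives $Q(F)=O(1/\log n)$. The total variation bound transfers this estimate to the true law. Outside $F$ the claimed inequality holds. ∎
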